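# QUASI-POLYNOMIAL TIME SOLUTION OF BOX-CONSTRAINED POISSON CONTROL ON n-DIMENSIONAL CUBES WITH NONDEGENERATE ANALYTIC DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bit complexity of distributed control of the Poisson equation on the unit cube in $\mathbb R^n$, with pointwise control bounds and a positive control cost. The dimension is arbitrary but fixed. The data are fixed, piecewise analytic, and computable in polynomial time. Under strong strict complementarity, the optimal control can be computed to accuracy $2^{-L}$ in $\exp(O((\log L)^{n+1}))$ bit operations. The complementarity condition holds automatically unless the data satisfy one of two explicit differential identities on some piece. No regularity of the free boundary is assumed. The proof combines superlinear convergence in function space with analytic continuation along algebraic curves, obtained from barrier smoothing and Lipschitz selection.

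## 1. Introduction.

M. Ulbrich and S. Ulbrich [15] proved that a primal-dual interior-point method with a smoothing step converges in function space with order $1+\eta$, provided that strong strict complementarity holds. Thus $L$ correct digits require only $O(\log L)$ Newton steps. Each step, however, is a PDE whose coefficients encode an approximate free boundary. If it is discretized by a method of fixed order, its cost is exponential in $L$.

We show that the small number of steps can be turned into a small total cost. For the model problem of [15] on a cube of any dimension, with piecewise analytic data and strong strict complementarity, $L$ digits can be computed in time $L^{O((\log L)^n)}$. The free boundary may have arbitrary singularities.

Two difficulties have to be overcome. First, we need high-order regularity for elliptic equations whose coefficients jump across an arbitrary semialgebraic set, with constants polynomial in the description of that set. Second, each Newton step produces the interfaces for the next one. If every step raised the size of the description to a fixed power, $O(\log L)$ steps would give an exponential bound. We therefore organize the geometry by dimension, so that its growth obeys a triangular recursion.

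The closest earlier work is the following. Variational discretization [8] and control reduced interior-point methods [18] converge with a fixed algebraic order in the mesh size. Wachsmuth and Wurst combine an interior-point method with $hp$ elements [16], and they prove exponential convergence for planar boundary control with finitely many switching points [17]. For linear equations, exponential convergence is known on curvilinear polygons [1] and on polyhedra [13]. We know of no published quasi-polynomial bound for distributed control constraints with singular free boundaries in dimension $n\ge3$.

Several ideas come from real algebraic geometry. Lipschitz vector fields tangent to singular sets are the subject of the stratifications of Mostowski [11] and Parusiński [12]. Analytic parametrizations with logarithmically many charts are due to Yomdin [20] and to Binyamini and Novikov [3]. Estimating a worst case along a semialgebraic curve is in the spirit of Kurdyka [9]. High-precision integration over a fixed semialgebraic set is treated in [10]. We use the selection theorem of Fefferman and Shvartsman [6] and the deformation lemma of Sjöstrand and Zworski [14] without proof.

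Section 2 states the problem and the theorem. Section 3 provides the semialgebraic tools, and section 4 analyzes the Newton step. The regularity result is proved in section 5. Section 6 controls the growth of the geometry, and section 7 completes the proof.

**Notations.** We write $\|\cdot\|_p$ for the $L^p$-norm and $\operatorname{leb}$ for Lebesgue measure. Distances refer to the maximum norm $|\cdot|$, whose closed balls are $B(x,r)$. We set $\mathbb I=[-1,1]$. For $J\subset\{1,\dots,n\}$, the vector $x_J$ consists of the coordinates of $x$ indexed by $J$. Constants $c,C>0$ may depend on $n$ and on the data, but not on $L$ or on the iteration.

## 2. Control constrained optimal control problem.

Let $\Omega=(0,1)^n$, let $\alpha>0$ be rational, and let $a\le b$. Consider

$$
\min\ \tfrac12\|y-y_d\|_2^2+\tfrac\alpha2\|u\|_2^2
\quad\text{s.t.}\quad -\Delta y=u,\quad y|_{\partial\Omega}=0,\quad a\le u\le b. \tag{2.1}
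$$

Let $A=-\Delta$ with Dirichlet conditions, $K=A^{-2}/\alpha$, and $f=A^{-1}y_d/\alpha$. The unique optimal control is characterized by

$$
\bar u=\max(a,\min(\bar v,b)),\qquad \bar v=f-K\bar u. \tag{2.2}
$$

The optimal state $\bar y$ and the function $\bar v$ vanish on $\partial\Omega$ and satisfy

$$
-\Delta\bar y=\bar u,\qquad -\alpha\Delta\bar v=y_d-\bar y. \tag{2.3}
$$

A *semialgebraic set* is a Boolean combination of polynomial inequalities, here always with rational coefficients. Its *size* is the bit length of this description, with polynomials written densely. A partially defined map is semialgebraic if its graph is. We make two assumptions.

**(A1)** $\Omega$ is partitioned into finitely many semialgebraic pieces. On each piece, $a,b,y_d$ agree with functions that are real analytic near $\overline\Omega$. Rational polynomials approximating these functions within $2^{-\ell}$ on $\overline\Omega$ can be computed in time polynomial in $\ell$.

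**(A2)** There is $\kappa\in(0,1]$ such that
$$\operatorname{leb}\{0<|\bar v-a|\le t\}+\operatorname{leb}\{0<|\bar v-b|\le t\}\le Ct^\kappa\qquad\forall\,t>0.$$

Strong strict complementarity in the sense of [15, Def. 9.2] implies (A2).

**THEOREM 2.1.** *Fix $n$, $\alpha$, and data satisfying* (A1) *and* (A2). *There is a deterministic algorithm that, given $L\ge2$, computes a semialgebraic function $u_L$ with $\|u_L-\bar u\|_2\le2^{-L}$ in at most*
$$\exp\big(C(\log L)^{n+1}\big)$$
*bit operations. Within the same bound it computes $\bar u(x)$ up to $2^{-L}$ at any given rational $x\in\Omega$ of bit length at most $L$. The algorithm uses finitely many constants that depend on the data.*

Assumption (A2) follows from a condition on the data alone.

**PROPOSITION 2.2.** *Let* (A1) *hold. Suppose that, for each piece, neither of the analytic functions*
$$G_a=a+\Delta y_d+\alpha\Delta^2a,\qquad G_b=b+\Delta y_d+\alpha\Delta^2b$$
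*vanishes identically. Then* (A2) *holds.*

*Proof.* We treat $\varphi=\bar v-a$; the upper bound is analogous. In the interior of a piece, (2.3) gives
$$\alpha\Delta^2\varphi=-(\bar u-a)-G_a,\qquad |\bar u-a|\le|\varphi|.$$
Let $\rho$ be small and $t=\rho^{53}$. Discard the points within $2\rho$ of the boundary of the piece and those with $|G_a|\le\rho$. By Łojasiewicz's inequality they have measure at most $C\rho^{\kappa_0}$ for some $\kappa_0\in(0,1]$.

Since $\bar u$ is Lipschitz on the piece, Schauder estimates bound the local $C^{4,1/2}$-norm of $\varphi$ by $C\rho^{-5}$ at distance $\rho$ from its boundary. Take a grid of cubes with side $c\rho^{12}$, and consider a cube containing a remaining point with $|\varphi|\le t$. At that point $|\Delta^2\varphi|\ge c\rho$. Hence $|\partial_\omega^4\varphi|\ge c\rho$ for some unit vector $\omega$, and this bound persists on the cube with a smaller constant.

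By the one-dimensional sublevel estimate [5], each segment of the cube in direction $\omega$ meets $\{|\varphi|\le t\}$ in length at most $C(t/\rho)^{1/4}=C\rho^{13}$. This set therefore occupies a fraction at most $C\rho$ of the cube. Summation proves (A2) with $\kappa=\kappa_0/53$. ∎

For constant bounds, the condition says that $\Delta y_d$ is not identically $-a$ or $-b$ on any piece.

We extend $\bar y,\bar v,\bar u,y_d$ by odd reflection to $\tilde\Omega=(-1,2)^n$. The bounds are reflected too, and $(a,b)$ is replaced by $(-b,-a)$ where the sign changes. The projection formula, (2.3), and (A2) then hold on $\tilde\Omega$, and $\bar y,\bar v$ are Lipschitz there. Let $\mathcal P_0$ be a fixed finite set of polynomials whose signs determine the reflected pieces.

## 3. A semialgebraic setting.

All formulas below involve a number of variables bounded in terms of $n$. In this situation quantifier elimination and cylindrical decomposition take polynomial time [2, Ch. 11]. Hence so do closures, images, compositions, and semialgebraic selections. Moreover, if all but one argument of a semialgebraic function are fixed at real values, its domain splits into polynomially many points and intervals on which the function is $C^1$ and monotone.

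A *sheet* of dimension $k$ is a semialgebraic $C^1$-map $\Sigma$ from an open subset of $\mathbb R^J$, $|J|=k$, to $\mathbb R^n$, such that $\Sigma(u)_J=u$ and all partial derivatives are bounded by $1$. We identify a sheet with its image. A set of dimension at most $k$ can be split in polynomial time into $k$-dimensional sheets and a remainder of smaller dimension. To do so, sort its smooth points by the largest Plücker coordinate $J$ of the tangent space and decompose cylindrically over $\mathbb R^J$. Cramer's rule gives the derivative bound.

**3.1. Marks.** Let $h(y,s)$ be a real semialgebraic function with $s\in\mathbb R$, and fix $y$. Among the polynomials describing its graph, keep those that do not vanish identically after $y$ is substituted. Their complex zeros form a curve $\Gamma_h\subset\mathbb C^2$ that contains the graph of $h(y,\cdot)$.

Call $s\in\mathbb C$ *ordinary* if $\Gamma_h$ is a finite disjoint union of holomorphic graphs over a neighborhood of $s$. The *marks* of $h(y,\cdot)$ are:

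- the boundary points of its domain and its discontinuities;
- the real parts of the points that are not ordinary;
- the real parts of the isolated points at which a branch of $\Gamma_h$, or its derivative, equals $\pm10n$.

There are finitely many marks. Being a mark is a first-order condition on $(y,s)$, so it defines a set of polynomial size.

Suppose that $(s_0-r,s_0+r)$ meets the domain and contains no mark. Then $h(y,\cdot)$ is defined on this interval and extends holomorphically to $|s-s_0|<r$. The extension is constant or omits $\pm10n$, and the same holds for its derivative. Thus Schottky's theorem applies to both.

**LEMMA 3.1.** *Let $m$ be fixed and let $h:[0,1]^m\to\mathbb I$ be semialgebraic. Then $\int h$ can be computed within $2^{-\ell}$ in time polynomial in $\ell$ and the size of $h$.*

*Proof.* Let $\tau_0(y)\le\tau_1(y)\le\cdots$ list $0$, $1$, and the marks in between for the last variable. Allowing repetitions, these are polynomially many semialgebraic functions.

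Remove a fraction $2^{-\ell-3}$ at both ends of $[\tau_k,\tau_{k+1}]$. Divide the rest geometrically into $O(\ell)$ intervals, each at most a tenth as long as its distance to the ends. By Schottky's theorem, $h$ is uniformly bounded on the concentric disc whose radius is four times the length of the interval. Interpolatory quadrature with $O(\ell)$ nodes per interval therefore gives the required accuracy.

The result is a sum of polynomially many terms
$$\omega\,(\tau_{k+1}-\tau_k)\,h\big(y,\tau_k+\vartheta(\tau_{k+1}-\tau_k)\big),\qquad\omega,\vartheta\in\mathbb Q.$$
Each term is a bounded semialgebraic function of $y$ of polynomial size. We integrate the terms separately, with increased precision, by induction on $m$. For $m=0$ we evaluate an algebraic number. ∎

**REMARK 3.2.** We have $A^{-k}=\int_0^\infty t^{k-1}e^{-tA}\,dt$ for $k=1,2$. Restricting to $2^{-\ell}\le t\le\ell$ changes these operators by $O(\ell2^{-\ell})$ in $\mathcal L(L^\infty,L^\infty)$. The heat kernel of the cube is a signed sum of reflected Gaussians. Truncation and Taylor expansion approximate it within $2^{-\ell}$ on this range by a semialgebraic function of $(x,x',t)$ of polynomial size, bounded by $2^{C\ell}$.

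Consider expressions formed from the data and from uniformly bounded semialgebraic functions by a bounded number of products and applications of $A^{-1}$. By Lemma 3.1, their point values and inner products are computable to $\ell$ digits in polynomial time.

## 4. Analysis of the Newton step.

From now on $L$ is sufficiently large, and
$$q=2n,\qquad \eta=\frac{\kappa}{2q},\qquad 2^{-L}\le e\le\frac1L.$$
The letter $e$ denotes the current error. Let $\tilde a,\tilde b$ be piecewise polynomial approximations of $a,b$ within $2^{-L}$.

A *labeling* declares each point lower, upper, or free. It determines the indicator $\chi$ of the free set, and a function $g$ equal to $a$, $b$, or $0$, respectively. A function $v$ induces the label lower where $v\le\tilde a$, upper at the other points with $v\ge\tilde b$, and free elsewhere.

**LEMMA 4.1.** *Let $B\subset\tilde\Omega$, and let $|v-\bar v|\le e$ on $B\setminus E$, where $\operatorname{leb}(E)\le2^{-2qL}$. Then the induced labeling satisfies*
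$$\|\chi\bar v+g-\bar u\|_{L^q(B)}\le C_0e^{1+2\eta}. \tag{4.1}$$

*Proof.* Checking the three labels gives, outside $E$,
$$|\chi\bar v+g-\bar u|\le|\bar v-a|\,1_{\{|\bar v-a|\le2e\}}+|\bar v-b|\,1_{\{|\bar v-b|\le2e\}}.$$
By (A2), the $L^q$-norm of the right side is at most $Ce^{1+\kappa/q}$. The set $E$ contributes at most $C2^{-2L}\le Ce^2$. ∎

The Newton iterate associated with a labeling of $\Omega$ solves
$$(I+K\chi)w=f-Kg. \tag{4.2}$$
This is the active set step of [7]. Formally, it is the limit of the smoothed primal-dual step of [15] as the barrier parameter tends to zero.

**LEMMA 4.2.** *The operators $(I+K\chi)^{-1}:L^2\to L^2$ and $(K\chi)^n:L^2\to L^\infty$ are bounded uniformly in $\chi$. If* (4.1) *holds on $\Omega$, then $\|w-\bar v\|_\infty\le Ce^{1+2\eta}$.*

*Proof.* Since $K$ is positive semidefinite, the first bound follows from
$$(I+K\chi)^{-1}=I-K\chi(I+\chi K\chi)^{-1}\chi.$$
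The second holds because $K:L^{p_1}\to L^{p_2}$ is bounded for $0\le1/p_1-1/p_2\le1/(2n)$. Put $d=K(\bar u-\chi\bar v-g)$. Then $\|d\|_\infty\le Ce^{1+2\eta}$ and $(I+K\chi)(w-\bar v)=d$. The claim now follows from
$$w-\bar v=\sum_{k<n}(-K\chi)^kd+(-K\chi)^n(w-\bar v).\qquad∎$$

## 5. Analyticity along algebraic curves.

Let $\mathcal P\supset\mathcal P_0$ be a finite set of nonzero polynomials, normalized so that the largest coefficient of each has modulus one. A *sign class* is a set on which all $p\in\mathcal P$ have prescribed signs. We say that $\mathcal P$ *describes* $B\subset\tilde\Omega$ if some labeling of $B$ is constant on sign classes and satisfies (4.1).

Put $D=2L^3$. We interpolate on tensor grids of $D+1$ rational points per variable, chosen close enough to the Chebyshev points that the one-dimensional Lebesgue constant is $O(\log L)$. We write $\lambda$ for any factor of the form $(\log L)^C$. Its exponent will increase only a bounded number of times within a Newton step.

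**DEFINITION 5.1.** *A map $\phi$ from a cube to $\tilde\Omega$ is* regular *if $\phi$ and $\bar v\circ\phi$ are uniformly approximated, within $\lambda2^{-D}$ and $\lambda e^{1+2\eta}$ respectively, by polynomials of degree at most $D$ in each variable.*

The aim of this section is the following result.

**PROPOSITION 5.2.** *Let $F$ be a partially defined semialgebraic map from $\mathbb R^k$ to $\mathbb R^n$, where $1\le k\le n$. In time polynomial in $L$ and the sizes of $F$ and $\mathcal P$, one can compute a set $Z_F\subset\mathbb R^k$ of dimension less than $k$ and a polynomially bounded number $\Lambda\ge L$ with the following properties. Let $Q=B(u_0,r)$ meet $\operatorname{dom}F$, and suppose that $r\ge2^{-L^3}$ and $\operatorname{dist}(Q,Z_F)\ge\Lambda r$.*

1. *We have $Q\subset\operatorname{dom}F$.*
2. *If $F(Q)\subset B(x,5nr)$, $\Lambda r\le1/L$, and $\mathcal P$ describes $B(x,\Lambda r)$, then $F|_Q$ is regular.*

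**5.1. Barrier smoothing.** The logarithmic barrier with parameter $\mu$ replaces $\max(s,0)$ by $(s+\sqrt{s^2+4\mu})/2$. The derivative of this function is
$$H(s)=\tfrac12(1+\tanh\zeta),\qquad s=2\sqrt\mu\,\sinh\zeta.$$
If a function $h$ equals $h_\sigma$ on the sign class $\sigma\in\{\pm1\}^{\mathcal P}$, we set
$$h_\mu=\sum_\sigma h_\sigma\prod_{p\in\mathcal P}H(\sigma_pp). \tag{5.1}$$

Suppose that $|h_\sigma|\le C$. At points where all $|p|\ge\mu^{1/4}$, we have $|h_\mu-h|\le C|\mathcal P|\sqrt\mu$. For nonconstant $p$, the Remez inequality [4] gives $\operatorname{leb}\{x\in\tilde\Omega:|p|\le t\}\le Ct^{1/\deg p}$. We can therefore fix a rational $\sqrt\mu$, with $\log(1/\mu)$ polynomially bounded, such that
$$\|h_\mu-h\|_q\le C2^{-2L}. \tag{5.2}$$

Let $\mathbb D=\{z\in\mathbb C^n:|z|\le4\}$. Fix a rational $\theta>0$, again with polynomially bounded logarithm, such that $\theta(1+|\nabla p|)\le\sqrt\mu$ on $\mathbb D$ for all $p\in\mathcal P$.

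Put $N=4^n$. A pair $(z_0,X_0)\in\mathbb D\times\mathbb C^n$ is *$M$-admissible* if for all $z_1,\dots,z_N\in\mathbb D$ there are $X_1,\dots,X_N\in\mathbb C^n$ with
$$
\begin{aligned}
|X_i-X_j|&\le M(|z_i-z_j|+\theta), &&0\le j<i\le N,\\
|\nabla p(z_i)\cdot X_i|&\le M(|p(z_i)|+\sqrt\mu), &&1\le i\le N,\ p\in\mathcal P.
\end{aligned}\tag{5.3}
$$
This is a first-order condition in a bounded number of variables.

**5.2. Continuation along admissible curves.** We need two published results.

**(FS)** [6, Thm. 1.1]. Assign a nonempty compact convex subset of $\mathbb R^m$ to each point of a metric space. If every restriction to at most $2^m$ points has a $1$-Lipschitz selection, then the whole assignment has a $C(m)$-Lipschitz selection.

**(SZ)** [14, Lem. 3.1]. Let $U\subset\mathbb R^n$ be open. Let $\Phi_\tau:U\to\mathbb C^n$, $0\le\tau\le\tau_1$, be a smooth family of embeddings with $\det D\Phi_\tau\ne0$, independent of $\tau$ outside a compact subset of $U$. Suppose that a linear differential equation has holomorphic coefficients and right-hand side near $\bigcup_\tau\Phi_\tau(U)$ and is elliptic on each $\Phi_\tau(U)$. Then a solution on $\Phi_0(U)$ continues along the family to holomorphic solutions near each $\Phi_\tau(U)$.

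**LEMMA 5.3.** *For each $C_1$ there is $\delta>0$ with the following property. Let $\mathcal P$ describe $B(x,\rho)$, where $1/M\le\rho\le1/L$, and let $Mr|\mathcal P|\le\delta$. Let $\gamma$ be holomorphic on $|s-s_0|\le4r$, with $s_0$ real and $\gamma(s)$ real for real $s$. Assume that $|\gamma(s_0)-x|\le C_1r$, that $|\gamma'|\le C_1$, and that all pairs $(\gamma(s),\gamma'(s))$ are $M$-admissible. Then $\bar v\circ\gamma$ is within $Ce^{1+2\eta}$ of a polynomial of degree $D$ on $[s_0-r,s_0+r]$.*

*Proof. Step 1: a smoothed equation.* Let $U$ be the open Euclidean ball with center $x$ and radius $\rho$. On each sign class meeting $U$, the functions $\chi,g,y_d$ agree with uniformly bounded holomorphic functions on $|z-x|<2\rho$. Assign zero to the other classes and apply (5.1). Solve
$$-\Delta y_\mu=\chi_\mu v_\mu+g_\mu,\qquad-\alpha\Delta v_\mu=y_{d,\mu}-y_\mu\quad\text{in }U, \tag{5.4}$$
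with the boundary values of $(\bar y,\bar v)$. Since $\rho$ is small, this is a small perturbation of the Dirichlet problem. By (4.1), (5.2), and the $W^{2,q}$-estimate, $(y_\mu,v_\mu)$ is uniformly bounded in $W^{1,\infty}(U)$ and
$$\|v_\mu-\bar v\|_{L^\infty(U)}\le Ce^{1+2\eta}. \tag{5.5}$$

*Step 2: a vector field.* Fix $s$. Give distinct points of $\mathbb D$ the distance $M(|z-z'|+\theta)$. Assign to $z$ the set of all $X\in\mathbb C^n$ with
$$|X-\gamma'(s)|\le M(|z-\gamma(s)|+\theta),\qquad|\nabla p(z)\cdot X|\le M(|p(z)|+\sqrt\mu)\quad\forall\,p.$$
Admissibility and (FS), with $m=2n$, provide a selection. Average its values on a $\theta$-net with a smooth partition of unity, and then add a constant to obtain the value $\gamma'(s)$ at $\gamma(s)$. These operations change the selection by at most $CM\theta$. By the choice of $\theta$, the resulting smooth field satisfies
$$X_s(\gamma(s))=\gamma'(s),\qquad\operatorname{Lip}X_s\le CM,\qquad|\nabla p\cdot X_s|\le CM(|p|+\sqrt\mu). \tag{5.6}$$
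After a small constant correction, the same field serves for nearby $s$. Since the conditions (5.6) are convex, a partition of unity in $s$ makes $X_s$ smooth in $s$.

Multiply $X_s$ by a cutoff that equals one within distance $c\rho$ of $x$ and vanishes beyond Euclidean distance $\rho/2$. Because $M\ge1/\rho$ and $r\le\delta\rho$, this preserves (5.6).

*Step 3: deformation.* Fix $\omega\in\mathbb C$ with $|\omega|=1$. Let $\Phi_\tau$, $0\le\tau\le4r$, be the flow of $\omega X_{s_0+\tau\omega}$, restricted to $U$. It is the identity near $\partial U$, and
$$\Phi_\tau(\gamma(s_0))=\gamma(s_0+\tau\omega),\qquad|D\Phi_\tau-I|\le C\delta.$$
Along a trajectory write $p=2\sqrt\mu\sinh\zeta$, with $\zeta$ initially real. By (5.6), $|\dot\zeta|\le CM$ as long as $|\operatorname{Im}\zeta|\le1$. Hence $|\operatorname{Im}\zeta|\le C\delta/|\mathcal P|$ throughout, and
$$\prod_p\big(|H(p)|+|H(-p)|\big)\le(1+C\delta/|\mathcal P|)^{|\mathcal P|}\le C.$$
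The coefficients of (5.4) are therefore holomorphic near all $\Phi_\tau(U)$ and uniformly bounded on them.

For small $\delta$, the equation $\alpha\Delta^2v_\mu+\chi_\mu v_\mu=-g_\mu-\Delta y_{d,\mu}$ is elliptic on each $\Phi_\tau(U)$. By (SZ), $v_\mu$ continues along the deformation, and by (5.4) so does $y_\mu$. Put $V=(y_\mu,v_\mu)\circ\Phi_\tau$. The chain rule gives
$$|\operatorname{div}(\mathcal B\nabla V)|\le C(1+|V|),\qquad\mathcal B=\det(D\Phi_\tau)\,D\Phi_\tau^{-1}D\Phi_\tau^{-T}=I+O(\delta).$$
Moreover, $V=(y_\mu,v_\mu)$ near $\partial U$. After scaling $U$ to the unit ball, the $W^{1,q}$-estimate for the Dirichlet Laplacian yields
$$\|V\|_{W^{1,q}}\le C+C(\delta+\rho^2)\|V\|_{W^{1,q}}.$$
Since $q>n$, it follows that $\|V\|_\infty\le C$.

Thus $v_\mu\circ\gamma$ continues along every ray from $s_0$ with a uniform bound. It is therefore bounded and holomorphic on $|s-s_0|<4r$. Taylor expansion and (5.5) finish the proof. ∎

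**5.3. Most points are admissible.** Let $\gamma$ be the restriction of $F$ to a line parallel to a coordinate axis. Let $\Gamma$ consist of all $(s,z)\in\mathbb C\times\mathbb D$ such that, for every $l$, the point $s$ is ordinary for $\Gamma_{\gamma_l}$ and $(s,z_l)\in\Gamma_{\gamma_l}$. Denote by $\xi(s,z)$ the derivative of the branch through $(s,z)$. Define
$$Y_M=\{\operatorname{Re}s:\ (s,z)\in\Gamma,\ (z,\xi(s,z))\text{ is not }M\text{-admissible}\}.$$

**LEMMA 5.4.** *There is a polynomially bounded $\Lambda_1\ge1$, independent of the line and of $M$, such that $\operatorname{leb}(Y_M)\le\Lambda_1/M$.*

*Proof.* For $t\in Y_M$, select semialgebraically a point $(s(t),z_0(t))\in\Gamma$ with $\operatorname{Re}s(t)=t$, together with points $z_1(t),\dots,z_N(t)$ for which (5.3) has no solution. Except at finitely many $t$, these functions are differentiable, $|s'|\ge1$, and $z_0'=\xi s'$.

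In particular, the vectors $X_i=z_i'/s'$ violate (5.3). Hence one of the functions $h=z_i-z_j$ or $h=p(z_i)$ satisfies $|h'|>M(|h|+\theta)$ at $t$. It follows that
$$M\operatorname{leb}(Y_M)\le\sum_h\int_{Y_M}\frac{|h'|}{|h|+\theta}\,dt.$$
Split each $h$ into its real components. Each component has polynomially many intervals of monotonicity, and each interval contributes at most $2\log(1+\sup|h|/\theta)$. This is polynomially bounded because all $z_i$ lie in $\mathbb D$. ∎

*Proof of Proposition 5.2.* On every line parallel to a coordinate axis, take the marks of the components of $F$ and the boundary points of $Y_M$ for $M=1,2,4,\dots,2^{L^3}$. Let $Z_F$ be the set of all these points. For each direction, the construction gives finitely many points per line, so $\dim Z_F<k$. Quantifier elimination computes $Z_F$ in polynomial time. Put $\Lambda=L\Lambda_1|\mathcal P|$.

Assertion 1 follows by moving inside $Q$ parallel to the axes.

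For assertion 2, consider such a line through $Q$, meeting it in $[s_0-r,s_0+r]$. By the mean value theorem, each $|\gamma_l'|$ is at most $5n$ somewhere on this interval. Schottky's theorem gives $|\gamma'|\le C$ on $|s-s_0|\le4r$. Thus $\gamma$ is within $C4^{-D}$ of a polynomial of degree $D$ on the interval.

Choose a power of two with $\Lambda_1\le M\Lambda r<2\Lambda_1$. The interval $(s_0-\Lambda r,s_0+\Lambda r)$ contains no boundary point of $Y_M$ and is longer than $\Lambda_1/M$. By Lemma 5.4 it misses $Y_M$. Since $Mr|\mathcal P|\le2/L$, Lemma 5.3 applies with $\rho=\Lambda r$.

We have obtained the required approximations of $F$ and $\bar v\circ F$ in each variable separately, uniformly in the others. Tensor interpolation gives joint approximations, at the price of a factor $\lambda$. ∎

## 6. Propagation of the geometry.

**DEFINITION 6.1.** *A* tube tree of accuracy $e$ *is a finite rooted tree together with an exceptional set $E\subset\tilde\Omega$. Children of the root have rank $0$, and children of a node of rank $j$ have rank $j+1$. The largest rank is $n-1$, and nodes of that rank are called leaves. We require:*

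- **(T1)** *Each node $T$ of rank $j$ has a radius $\rho_T\le1/L$ and a nonempty semialgebraic spine $C_T$ of dimension at most $j$. The sets $T^i=\{x:\operatorname{dist}(x,C_T)<i\rho_T\}$, $i=1,2$, lie in $\tilde\Omega$.*
- **(T2)** *The sets $T^1$ of rank $0$ cover $\Omega\setminus E$. If $T$ is not a leaf, the sets $S^1$ of its children cover $T^2\setminus E$.*
- **(T3)** *Each leaf carries a semialgebraic function $v_T$ with $|v_T-\bar v|\le e$ on $T^2$.*
- **(T4)** *Each of $\rho_T,C_T,v_T$ has size at most $L^{c_0}$, where $c_0$ is a sufficiently large constant depending only on $n$.*

Let $m_j\ge1$ bound the number of children of rank $j$ of any node.

**PROPOSITION 6.2.** *Let a tube tree have accuracy $e\in[2^{-L},1/L]$, total size at most $2^L$, and $\operatorname{leb}(E)\le2^{-2qL}$. In time polynomial in its size and $L$, one can compute a tube tree of accuracy $e^{1+\eta}$ with*
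$$m_j^+\le m_j\,(L\,m_{j+1}\cdots m_{n-1})^C,\qquad\operatorname{leb}(E^+)\le\operatorname{leb}(E)+2^{-L^2/2}. \tag{6.1}$$

The essential feature of (6.1) is that $m_j$ occurs only to the first power.

*Proof.* We write $S,S'$ for old nodes and $T$ for new ones. New radii of rank $j$ are powers of two in $[\varepsilon_j,1]$, where $\varepsilon_j=2^{-(j+1)L^2}$.

For an old node $S$, label each $x\in S^2$ using the first leaf $S'$ of its subtree with $x\in(S')^2$. Label $x$ free if there is no such leaf. By (T2), (T3), and Lemma 4.1, the polynomials defining this labeling, together with $\mathcal P_0$, form a set $\mathcal P_S$ that describes $S^2$.

*Step 1: preparation, from the leaves upward.* For each $S$ of rank $j$ we construct a closed set $X_S\supset C_S$ of dimension at most $j$ and a number $\Lambda_S\ge20n$. They define the set of *good centers*
$$\mathcal G(S,R)=\{c:\ \operatorname{dist}(c,C_S)\le\rho_S+R,\ \operatorname{dist}(c,X_S)\ge\Lambda_SR\}.$$
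For each radius $R$ of rank $j$ we also construct a finite family $\mathcal F(S,R)$ of partially defined *sample maps* on $\mathcal G(S,R)$. It contains the identity of $\mathcal G(S,R)$, and its members satisfy $|\nu(c)-c|\le20nR$.

Suppose that this has been done for the children $S'$ of $S$. An *offset* of $S'$ is a pair $(R',o)$, where $R'$ is a radius of its rank, $o\in R'\mathbb Z^n$, and $|o|\le13\Lambda_{S'}R'$. The offset *fits* $R$ if $2\Lambda_{S'}R'\le R$.

Split each $X_{S'}$ into sheets of dimension $j+1$ and a remainder. The *probes* on such a sheet $\Sigma$ are the maps
$$F(u)=\nu'(\Sigma(u)+o),\qquad(R',o)\text{ an offset of }S',\quad\nu'\in\mathcal F(S',R').$$
If $S$ is a leaf, we use instead the single sheet $\Sigma=\mathrm{id}_{\mathbb R^n}$ and the single probe $F=\mathrm{id}$, which is regarded as fitting every $R$.

Apply Proposition 5.2 with $\mathcal P_S$ to all probes. Let $\Lambda\ge L$ bound the resulting constants, and put $\Lambda_S=20n\Lambda$. Let $X_S$ be the closure of the union of $C_S$, the remainders, the frontiers $\overline\Sigma\setminus\Sigma$, and the sets $\Sigma(Z_F\cap\operatorname{dom}\Sigma)$. Each of these sets has dimension at most $j$.

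Besides the identity, $\mathcal F(S,R)$ contains the following maps, formed only from offsets that fit $R$:

- **(a)** $c\mapsto F(c_J+4R\tau)$, for each probe $F$ on a sheet $\Sigma$ over $\mathbb R^J$ and each interpolation node $\tau\in\mathbb I^J$, restricted to those $c$ for which $\Sigma$ meets $B(c,4R)$;
- **(b)** $c\mapsto\nu'(c+o)$, for $\nu'\in\mathcal F(S',R')$.

We claim the following.

$(*)$ *Let $c\in\mathcal G(S,R)$, let $\Sigma$ meet $B(c,4R)$, and let $F$ be a probe on $\Sigma$ whose offset fits $R$. On $Q=B(c_J,4R)$, the map $F$ is either nowhere defined, or everywhere defined and regular with values in $B(c,20nR)$.*

First, $Q$ has distance at least $4\Lambda R$ from $Z_F$ and from the complement of $\operatorname{dom}\Sigma$. Otherwise a segment of length at most $(8+4\Lambda)R$ would lift to a path on $\Sigma$ that starts in $B(c,4R)$ and ends in $X_S$. Its endpoint would be within $4R+n(8+4\Lambda)R<\Lambda_SR$ of $c$, which is impossible.

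Consequently $\Sigma(Q)\subset B(c,12nR)$, and $|F-c|\le12nR+7R+20nR'\le20nR$ wherever $F$ is defined on $Q$. Since $C_S\subset X_S$, we also have $(\Lambda_S-1)R\le\rho_S$. This gives $4\Lambda R\le1/L$ and $B(c,4\Lambda R)\subset S^2$. Proposition 5.2 with $r=4R$ proves $(*)$. The bound on the maps (b) is immediate.

The construction for $S$ uses only its subtree, and the recursion has depth at most $n$. Therefore
$$\Lambda_S\text{ and the sizes of }X_S,\ \mathcal F(S,R)\text{ are at most }(L\,m_{j+1}\cdots m_{n-1})^C. \tag{6.2}$$

*Step 2: the new nodes, from the root downward.* A new node of rank $j$ is a triple $T=(S,R,c)$. Here $S$ is an old node of rank $j$, and $c:\mathbb I^m\to\mathcal G(S,R)$ is a semialgebraic map with $m\le j(j+1)/2$. We maintain the invariant

**(I)** *For every $\nu\in\mathcal F(S,R)$, the map $\nu\circ c$ is either nowhere defined, or everywhere defined and regular.*

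For rank $0$ the set $X_S$ is finite. We take all constants $c=x'+o$, with $x'\in X_S$ and $(R,o)$ an offset of $S$, that lie in $\mathcal G(S,R)$ and within $R$ of $\Omega$. For constants, (I) is trivial.

Let $T=(S,R,c)$ have rank less than $n-1$. For each child $S'$ of $S$ and each offset $(R',o)$ of $S'$ that fits $R$, consider the candidates
$$c'(t,z)=\Sigma(c(t)_J+4Rz)+o,\quad z\in\mathbb I^J,\qquad\text{and}\qquad c'(t)=c(t)+o. \tag{6.3}$$
In the first formula, $\Sigma$ runs over the sheets of $X_{S'}$, and $t$ is restricted to the values for which $\Sigma$ meets $B(c(t),4R)$. We make $(S',R',c')$ a child of $T$ if $c'$ takes at least one value in $\mathcal G(S',R')$.

For the second kind of candidate, (I) follows directly from the maps (b). For the first kind, let $\nu'\in\mathcal F(S',R')$, let $F$ be the corresponding probe, and suppose that $\nu'\circ c'$ is defined at $(t_0,z_0)$. By $(*)$, all maps (a) belonging to $F$ are defined at $c(t_0)$. By (I) for $T$, they are defined at every $c(t)$, and their compositions with $c$ are regular. Applying $(*)$ again shows that, for every $t$, the map $z\mapsto F(c(t)_J+4Rz)$ is everywhere defined and regular.

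With the Lagrange polynomials $\ell_\tau$, we thus have
$$\Big|F(c(t)_J+4Rz)-\sum_\tau\ell_\tau(z)\,F(c(t)_J+4R\tau)\Big|\le\lambda2^{-D}. \tag{6.4}$$
The same estimate holds for $\bar v\circ F$, with error $\lambda e^{1+2\eta}$. Replacing the coefficients in the sum by their polynomial approximations in $t$ proves that $\nu'\circ c'$ is regular. This is (I) for the child.

Taking $\nu'=\mathrm{id}$ shows that every selected $c'$ is defined on its whole cube, is regular, and has values in $\mathcal G(S',R')$. For a new leaf, the argument with $F=\mathrm{id}$ shows that
$$(t,z)\mapsto c(t)+4Rz,\quad z\in\mathbb I^n,\quad\text{is regular}. \tag{6.5}$$

The number of candidates (6.3) belonging to one old child $S'$ depends only on its sheets and offsets. It is bounded by (6.2) *for $S'$*. The same applies at the root. This proves the first estimate in (6.1).

*Step 3: spines and covering.* Set $\rho_T=R$. Interpolation and rounding give a polynomial map $\tilde c$ within $2^{-L^3}$ of $c$, of degree $D$ in each variable and with coefficients of $O(L^3)$ bits.

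In rank $0$, the spine is the point $\tilde c$. For the second kind of child in (6.3), we translate the parent's spine by $o$. For the first kind, we select semialgebraically one point of the image of $\tilde c'$ above each point of its projection to $\mathbb R^J$. This spine has dimension at most $|J|$. Two points of the image with equal projection are within $C2^{-L^3}$ of each other, because $\Sigma$ is a graph with bounded derivatives and its arguments stay at distance at least $R$ from the boundary of its domain.

Hence every spine is within Hausdorff distance $C2^{-L^3}\le\rho_T/4$ of the image of its center map. Its size is polynomial in $L$, with an exponent depending only on $n$. All new tubes lie within $C/L$ of $\Omega$, so (T1) holds.

Let $E^+$ be the union of $E$ and the sets
$$\{x\in\tilde\Omega:\operatorname{dist}(x,X_S)\le2\Lambda_S\varepsilon_j\},\qquad j=\operatorname{rank}S.$$
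Each $X_S$ lies in an algebraic hypersurface whose degree is bounded by (6.2). The tube volume estimate [19] bounds the added measure by $2^{CL}2^{-L^2}$. This proves the second estimate in (6.1).

To verify (T2), let $T=(S,R,c)$ not be a leaf, and let $x\in T^2\setminus E^+$. Then $|x-c(t)|\le3R$ for some $t$. Thus $x\in S^2$, and so $x\in(S')^1$ for a child $S'$. Put $d=\operatorname{dist}(x,X_{S'})$, and let $R'$ be the largest power of two with $2\Lambda_{S'}R'\le\min(d,R)$. Since $x\notin E^+$ and $R\ge\varepsilon_j$, we have $R'\ge\varepsilon_{j+1}$.

If $d\ge R$, set $x'=c(t)$. Otherwise let $x'\in X_{S'}$ be nearest to $x$. In the latter case $x'\in B(c(t),4R)$, so $x'\notin X_S$ and $x'$ lies on a sheet. Let $o\in R'\mathbb Z^n$ be nearest to $x-x'$. Then $(R',o)$ is an offset that fits $R$, and
$$|x'+o-x|\le R'/2,\qquad x'+o\in\mathcal G(S',R').$$
The corresponding candidate in (6.3) is therefore a child $T'$ of $T$, and $x\in(T')^1$. At the root, the same argument applies with $d$ in place of $\min(d,R)$ and with the nearest point as $x'$.

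*Step 4: the values on the leaves.* For a new leaf put $\psi_T(t,z)=\tilde c(t)+4Rz$. The image of its parameter cube contains $T^2$. By (6.5) and the Lipschitz continuity of $\bar v$, the function $\bar v\circ\psi_T$ is within $\lambda e^{1+2\eta}$ of a polynomial of degree $D$ in each variable. This polynomial is bounded on the cube, so its coefficients are at most $2^{CD}$. Let $\pi_T$ be a semialgebraic right inverse of $\psi_T$ on $T^2$.

Assign each covered point of $\Omega$ to the first new leaf $T$ for which it lies in $T^2$. As trial functions $\phi_i$, take the monomials of the above degree composed with $\pi_T$, restricted to the set assigned to $T$. Some combination of them, with coefficient norm at most $2^{CL^3}$, approximates $\bar v$ within $\lambda e^{1+2\eta}$ in $L^2$.

Label $\Omega$ using the old leaves, and let $w$ solve (4.2). Minimize
$$\Big\|(I+K\chi)\sum_i\beta_i\phi_i-f+Kg\Big\|_2^2+2^{-L^4}\sum_i\beta_i^2.$$
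By Lemmas 4.1 and 4.2, the resulting function $\tilde w=\sum_i\beta_i\phi_i$ satisfies $\|\tilde w-w\|_2\le\lambda e^{1+2\eta}$. The normal matrix is at least $2^{-L^4}I$. It therefore suffices to compute the normal equations within $2^{-L^5}$, which takes polynomial time by Remark 3.2.

Apply the affine map $v\mapsto f-K(\chi v+g)$ to $\tilde w$ a total of $n$ times, and call the result $\hat w$. Since $\hat w-w=(-K\chi)^n(\tilde w-w)$, Lemma 4.2 gives
$$\|\hat w-\bar v\|_\infty\le\lambda e^{1+2\eta}. \tag{6.6}$$
By linearity and Remark 3.2, point values of $\hat w$ and of its odd extension are computable in polynomial time.

Let $p_T$ interpolate $\hat w\circ\psi_T$, with coefficients rounded to $O(L^3)$ bits, and put $v_T=p_T\circ\pi_T$. Then (T4) holds. Since $e\le1/L$,
$$|v_T-\bar v|\le\lambda e^{1+2\eta}\le e^{1+\eta}\quad\text{on }T^2.\qquad∎$$

## 7. The algorithm and its complexity.

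**Algorithm NTT: Newton's Method on Tube Trees.**

1. Compute a tube tree of accuracy $e_0=1/L$ with $E=\emptyset$. Set $k=0$.
2. Apply Proposition 6.2. Set $e_{k+1}=e_k^{1+\eta}$ and increase $k$ by one.
3. If $e_k>2^{-L}$, return to step 2.
4. Set $v(x)=v_T(x)$ for the first leaf with $x\in T^2$, and $v(x)=0$ if there is none. Return $u_L=\max(\tilde a,\min(v,\tilde b))$.

*Proof of Theorem 2.1.* It suffices to treat large $L$. For step 1, take the points of a grid of width $c/L$ as spines of rank $0$, with radius $c/L$. Give each node of rank less than $n-1$ one child with the same spine and twice the radius. Since $\bar v$ is Lipschitz, constants can serve as the functions $v_T$.

This requires the grid values of $\bar v$ within $1/(2L)$. To obtain them, discretize the control by piecewise constants on a mesh of width $L^{-C}$, assemble the resulting strongly convex quadratic program by Remark 3.2, and solve it by projected gradients. The $L^2$-error is bounded by a positive power of the mesh width. Since the controls are bounded and $K:L^q\to L^\infty$, formula (2.2) then gives the values in time polynomial in $L$.

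The loop ends after $O(\log L)$ steps. Initially $m_0=O(L^n)$ and $m_j=1$ for $j>0$. By (6.1),
$$\log m_j^{(k+1)}\le\log m_j^{(k)}+C\log L+C\sum_{i>j}\log m_i^{(k)}.$$
Downward induction on $j$ yields
$$\log m_j^{(k)}\le C(k+1)^{n-j}\log L.$$
Every tree thus has size at most $\exp(C(\log L)^{n+1})\le2^L$. Its exceptional set has measure at most $C(\log L)2^{-L^2/2}\le2^{-2qL}$. By induction on $k$, the hypotheses of Proposition 6.2 hold at every step. Each step takes time polynomial in the size of the tree, which proves the operation count.

At termination $\|v-\bar v\|_2\le C2^{-L}$, and (2.2) gives $\|u_L-\bar u\|_2\le C2^{-L}$. Point values of $\bar u$ follow from (2.2) and from (6.6) in the last step. Replacing $L$ by $L+C$ removes the constant. ∎

**REMARK 7.1.** The constants arising from quantifier elimination are very large, so Algorithm NTT is not proposed for practical use. The bound is not uniform in $n$, in $\alpha$, or in the data. Whether $\exp(C(\log L)^{n+1})$ can be replaced by a polynomial in $L$ in every dimension is not decided here.
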